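# What Do the Training Pairs Determine? Data Attribution in Contrastive Learning via Batch Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Data attribution treats a trained model as a function of its training set. Under contrastive loss, even the exact minimizer also depends on the batches, because they decide which pairs serve as negatives for which. We determine how much is left to the data, under smoothness and nondegeneracy conditions. If the batches are chosen, nothing need be left. For a linear CLIP head, any positive fraction of randomly misaligned pairs allows a large sample to be batched so that *any prescribed model* is the global minimizer, up to exponentially small error. We prove a corresponding theorem for nonconvex encoders. If the batches are random, individual pairs cannot be traced. Near a typical dataset of $n$ pairs, the exact minimizer, stored with up to order $n$ bits per parameter, satisfies the $(\varepsilon,\delta)$ differential privacy inequality with $\varepsilon=O(\sqrt{\log(1/\delta)/n})$. No noise is added. What the data do determine is a Gaussian law, which we identify in total variation. This gives the exact asymptotic power of trace-back. It also gives an influence-function edit that removes any $o(n)$ pairs in sublinear time and that no test can asymptotically distinguish from retraining.

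## 1. Introduction

Contrastive models such as CLIP (Radford et al., 2021) are trained on web data in which some captions do not match their images. Developers want to trace a model's behavior to such pairs and to remove their effect without retraining. Hu et al. (2024) proposed the Extended Influence Function for Contrastive Loss (ECIF) for these tasks. It accounts for the two roles of a pair, as a positive and as a negative.

ECIF has an argument that classical influence functions lack. This is the index Seg, which records the batches containing the evaluated pairs. For a pointwise loss, regrouping the data leaves the objective unchanged. For a contrastive loss it changes the objective and its minimizer. Before attributing a model to its data, we therefore need to know how much of the model the data determine.

Three difficulties arise. (i) Batching only rearranges the data. It cannot add, remove or reweight pairs, so its reach is unclear. (ii) Given the data, the model takes finitely many values. A central limit theorem does not rule out that its low-order digits identify the training set. (iii) The model is an implicit function of the batches, and its Hessian depends on them too.

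We address these with a local limit theorem for batch assignments that holds at exponentially fine resolution. Our contributions are the following.

- **Chosen batches can forge the model.** A sample can be batched to reproduce any nondegenerate model learned from any other distribution on the same support. For linear heads every model can be forged. A local version needs only polynomially many pairs (Section 4.1).
- **Random batches hide every pair.** The exact minimizer is differentially private near typical datasets, and its law is asymptotically Gaussian in total variation (Section 4.2).
- **Influence governs what remains.** The sum of positive and negative influence determines the power of optimal trace-back, and yields a removal algorithm whose output has asymptotically the law of retraining (Section 5).

## 2. Related Work

**Contrastive Learning.** Cho et al. (2023) showed that optimizing over only some of the possible batches can give suboptimal embeddings. Li et al. (2026) and the works they survey treat the coupling within a batch as an obstacle to privacy, and handle it by clipping and adding noise. We show that this coupling is itself a source of privacy.

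**Influence Function.** Following Koh & Liang (2017), influence methods have been adapted to contrastive and other non-decomposable losses (Hu et al., 2024; Deng et al., 2024; Ki & Chung, 2026). Mlodozeniec et al. (2025) argue that attribution should predict the distribution of the trained model, and relate influence functions to limits of SGD and of Boltzmann distributions. The Newton-step removal methods of Guo et al. (2020) and Sekhari et al. (2021) certify their output by injecting noise. Sarwar et al. (2026) list the lack of certified deletion for contrastive models as an open challenge.

**Order and Randomness in Training.** Shumailov et al. (2021) attack SGD by reordering data, and Thudi et al. (2022) forge its steps from other minibatches. Both concern the path of an optimizer, whereas we move the global minimizer. Hyland & Tople (2019) study the intrinsic privacy of SGD empirically, using a fitted Gaussian model. Noiseless privacy (Bhaskar et al., 2011) relies on the observer's ignorance of the other records. Bagging is private with $\delta$ equal to the probability that a record is used (Liu et al., 2020). Our observer knows all other records, and $\delta$ can be exponentially small.

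**Techniques.** We extract independent signs from a random order, as is common in anticoncentration (Kwan et al., 2019). We also use exponential tilting (Richter, 1957), the change of variables from objective perturbation (Chaudhuri et al., 2011), and a Stein coupling (Chen & Röllin, 2010). Hitting a target to exponential accuracy with a random subset sum is studied by Lueker (1998) and, by Fourier methods, Borst et al. (2023).

## 3. Preliminaries

**Contrastive Loss.** A pair $z=(x^T,x^I)$ lies in a separable metric space $\mathcal Z$. For a batch $b=(z_1,\dots,z_B)$ with $B\ge2$, let $S_{ij}$ be the similarity of text $i$ and image $j$ under parameters $\theta\in\mathbb R^p$. With $\lambda\ge0$, put

$$
\ell(\theta;b)=\sum_{i=1}^B\Big(-2S_{ii}+\log\sum_j e^{S_{ij}}+\log\sum_j e^{S_{ji}}\Big)+\frac\lambda2|\theta|^2,\qquad g=\nabla_\theta\ell .
$$

An order $\omega$ of a dataset $D$ is cut into $M=\lfloor |D|/B\rfloor$ consecutive batches $b_1,\dots,b_M$. An incomplete last batch is dropped. As in Hu et al. (2024), training minimizes the total loss of these batches:

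$$
\hat\theta(D,\omega)\in\arg\min_{\theta\in\Theta}F_{D,\omega}(\theta),\qquad F_{D,\omega}=\sum_{k=1}^M\ell(\cdot\,;b_k).
$$

We write $\hat\theta(D)$ when $\omega$ is uniformly random. The stored model is $Q\hat\theta$, where $Q$ rounds each coordinate to the nearest multiple of $\rho$. The distance between two datasets is the least number of insertions, deletions and replacements that turns one into the other.

**Influence Functions.** Let $U_Df$ be the average of $f$ over tuples of distinct members of $D$. Define

$$
\bar\theta(D)=\arg\min_\Theta U_D\ell,\qquad H_D=U_D\nabla^2\ell(\bar\theta(D);\cdot),\qquad \psi_D(z)=\mathbb E_A\,g(\bar\theta(D);z,A),
$$

where $A$ consists of $B-1$ uniformly chosen members of $D\setminus\{z\}$.

The vector $\psi_D$ includes both roles of $z$. Indeed, $\ell(\theta;z,A)$ is the loss of $A$ alone, plus the two terms in which $z$ is the positive, plus $-\sum_k\log(1-p_k)$. Here $k$ ranges over the other anchors in both modalities, and $p_k$ is the softmax weight they give to $z$. (The first-order negative term is $\sum_kp_k$. The expansion printed in Hu et al. has $1/p_k$ instead, and we do not use it.)

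**Assumptions.** Let $Z_1,Z_2,\dots$ be independent with law $P$. Write $L(\theta)=\mathbb E\ell(\theta;Z_1,\dots,Z_B)$ and

$$
\Sigma(\theta)=\operatorname{Cov}(g)-B\operatorname{Cov}(\mathbb E[g\mid Z_1]).
$$

This is the covariance of the part of the batch gradient that is not a sum over individual pairs. It vanishes for pointwise losses.

**Assumption 3.1.** For some $K\ge\max(p,B)$:

- **(a)** $\Theta$ is a closed ball with radius in $[1/K,K]$. The derivatives of $\ell$ in $\theta$ of orders one to three are continuous on $\Theta\times\mathcal Z^B$ and have norm at most $K$. The gradient $g$ is $K$-Lipschitz in each pair.
- **(b)** $P$ satisfies the Poincaré inequality $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$ for bounded Lipschitz $f$, where $|\nabla f|$ is the local Lipschitz constant.
- **(c)** $\nabla^2L\succeq I/K$ on $\Theta$, and $L$ is minimized at the center $\theta_*$.
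- **(d)** $\Sigma(\theta)\succeq I/K$ on $\Theta$.

Condition (b) holds, for example, for Lipschitz images of Gaussians. For nonconvex encoders, (c) describes a neighborhood of a nondegenerate local minimizer. Unless stated otherwise, $C$, $1/c$ and the reciprocals of numbered constants are positive and bounded by an absolute power of $K$. The values of $C$ and $c$ may change between lines.

## 4. Batch Assignment in Contrastive Learning

A batch of $B$ copies of one pair has unregularized loss $2B\log B$ under every model. The two roles of a pair cancel exactly on duplicates. This forces contrastive loss to depend on the batches in every direction in which it has a gradient.

**Proposition 4.1.** *Assume (a). Then $t^\top\Sigma(\theta)t=0$ if and only if the unregularized loss of every batch in $(\operatorname{supp}P)^B$ has derivative zero at $\theta$ in direction $t$.*

So, for any architecture, (d) holds for some $K$ as soon as the unregularized batch gradients span $\mathbb R^p$ throughout $\Theta$. The proof is in Appendix B.

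### 4.1. Influence of Chosen Batches

For a law $\nu$ on batches, write $L_\nu=\mathbb E_\nu\ell$.

**Definition 4.2.** Let $\lambda=0$. An interior point $\theta^\dagger$ of $\Theta$ is *attainable* if, for some law $\nu$ on $\mathcal Z^B$, it is the unique minimizer of $L_\nu$ on $\Theta$, and both $\nabla^2L_\nu(\theta^\dagger)$ and $\operatorname{Cov}_\nu g(\theta^\dagger;\cdot)$ are nonsingular.

The definition does not refer to the training distribution. For example, $\nu$ may describe data in which every caption is systematically wrong.

**Theorem 4.3 (Global forging).** *Let $\lambda=0$, let $\mathcal Z$ be compact, and assume (a). Let $P=(1-\alpha)P_1+\alpha P_0$, where $\alpha>0$, $P_1$ is arbitrary, and $P_0$ has support $\mathcal Z$ and satisfies a Poincaré inequality. For every attainable $\theta^\dagger$ there is $\gamma>0$ with the following property. With probability tending to one, $D\sim P^n$ has an order $\omega$ for which $F_{D,\omega}$ has a unique minimizer on $\Theta$, and*

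$$
|\hat\theta(D,\omega)-\theta^\dagger|\le e^{-\gamma n}.
$$

No convexity is assumed. The main example has clean pairs drawn from $P_1$ and randomly misaligned pairs drawn from a product law $P_0$.

**Proposition 4.4 (Linear heads).** *Let pairs be unit vectors $(u,v)\in\mathbb S^{d-1}\times\mathbb S^{d-1}$ with $d\ge3$, and let the similarity be $u^\top Wv$. If $\lambda=0$, every matrix $W$ is attainable, in any ball containing it in its interior. If $\lambda>0$ and $P$ has a density bounded above and away from zero, Assumption 3.1 holds for some $K$ and $\Theta$.*

Thus, for linear heads, the same data can yield a good model, its negative, or an unrelated model. The proof of Theorem 4.3 groups near-duplicates, so the sample size it needs can be exponential in the data dimension. Local forging avoids this.

**Theorem 4.5 (Local forging).** *Under Assumption 3.1, let $n\ge C$. With probability at least $1-e^{-cn}$ over $D\sim P^n$, the following holds for every $D'$ within distance $cn$ of $D$ and every $\theta^\dagger$ with $|\theta^\dagger-\theta_*|\le c$. Some order $\omega$ satisfies*

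$$
|\hat\theta(D',\omega)-\theta^\dagger|\le e^{-cn},
$$

*even if up to $cn$ disjoint batches are prescribed in advance.*

For large $n$, a model trained on an independent sample lies in this ball with high probability. It can therefore be reproduced from $D$. The batch-mates of the evaluated pairs, from which ECIF is computed, can be chosen freely at the same time. There are only $e^{O(n\log n)}$ orders, so the exponent is optimal in $n$ up to a logarithm. Proofs for this subsection are in Appendix C.

### 4.2. Influence of Random Batches

We now let the order be uniform and secret. The observer may know all the data.

**Theorem 4.6 (No pair can be traced).** *Under Assumption 3.1, let $n\ge C$. With probability at least $1-e^{-cn}$ over $D\sim P^n$, the following holds. Let $D',D''$ be any datasets within distance $cn$ of $D$ and at distance one from each other. For all $\rho\in[e^{-cn},1]$, all $\delta\in[e^{-cn},1/2]$ and all sets $E$,*

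$$
\mathbb P\big(Q\hat\theta(D')\in E\big)\le \exp\Big(C\sqrt{\tfrac{\log(1/\delta)}n}\Big)\,\mathbb P\big(Q\hat\theta(D'')\in E\big)+\delta .
$$

*These two probabilities are over the order alone.*

The differing pair is arbitrary, as are the other $cn$ changes. Some condition on the data is needed, since the order is irrelevant when all pairs coincide. For a pointwise loss the minimizer is deterministic, and a typical deletion is visible after $O(\log n)$ bits.

For the remaining results, fix a problem satisfying Assumption 3.1, let $D=(Z_1,\dots,Z_n)$ with $n\to\infty$, and let $\rho=\rho_n\in[e^{-cn},1]$. Put

$$
H=\nabla^2L(\theta_*),\qquad \Sigma=\Sigma(\theta_*),\qquad V=BH^{-1}\Sigma H^{-1}.
$$

Total variation (TV) is always computed with the data held fixed.

**Theorem 4.7 (The law of the model).** *Almost surely, for every sequence of datasets $D'$ at distance $o(n)$ from $D$,*

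$$
\operatorname{TV}\Big(Q\hat\theta(D'),\;Q\,\mathcal N\big(\bar\theta(D'),V/n\big)\Big)\longrightarrow0 .
$$

*Moreover, for $D^*\subset D'$ of size $m=o(n)$,*

$$
\bar\theta(D'\setminus D^*)=\bar\theta(D')+\frac B{|D'|}H_{D'}^{-1}\sum_{z\in D^*}\psi_{D'}(z)+O(m^2/n^2).\tag{1}
$$

The first statement covers every function of the stored model, including its last digits. Asymptotically, an edit of $o(n)$ pairs acts only by translating a Gaussian. Proofs are in Appendix D.

## 5. Applications

### 5.1. Misprediction Trace Back

To hold a set $D^*$ responsible for some behavior, its presence must change the probability of that behavior. The largest such change, over all behaviors, is a total variation distance. It is determined by the influence function.

**Corollary 5.1.** *Suppose also that $\rho\sqrt n\to0$. Almost surely, for all sets $D^*\subset D$ of size $o(n^{3/4})$,*

$$
\operatorname{TV}\big(Q\hat\theta(D),Q\hat\theta(D\setminus D^*)\big)=2\Phi(\mu/2)-1+o(1),\qquad
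\mu=\sqrt{\frac Bn}\,\Big|\Sigma^{-1/2}\sum_{z\in D^*}\psi_D(z)\Big|,
$$

*where $\Phi$ is the standard normal distribution function.*

No set of $o(\sqrt n)$ pairs changes the probability of any misprediction by a constant. A set of order $\sqrt n$ pairs whose average influence stays away from zero is detectable with constant advantage. When such sets exist, deleting their members one at a time shows that the factor $n^{-1/2}$ in Theorem 4.6 cannot be improved.

### 5.2. Removal of Misaligned Data

Algorithm 1 in Appendix A applies a sampled version of (1) to successive groups of deleted pairs. Like ECIF, it uses freshly drawn batches. It needs no record of the training order and no change to training.

**Theorem 5.2.** *Almost surely, the following holds. Let $D^*\subset D$ be split into groups of sizes $m_1,\dots,m_J$, with*

$$
\sum_jm_j=o(n),\qquad \sum_jm_j^2=o(n^{3/2}).
$$

*The groups may depend on the data but not on the training order. Then the output of Algorithm 1 is at total variation distance $o(1)$ from $Q\hat\theta(D\setminus D^*)$.*

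A single update therefore removes $o(n^{3/4})$ pairs. Groups of size about $\sqrt n$ remove any $m=o(n)$ pairs using $O(m+\sqrt n)$ batch gradients and Hessians. The guarantee concerns the edited model alone, not its joint law with the original. Proofs are in Appendix E.

## 6. Conclusion

In contrastive learning, attribution is meaningful only relative to a rule for forming batches. Chosen batches can make the same data produce any attainable model. Random batches make the model Gaussian, hide individual pairs, and leave the combined positive and negative influence as the leading effect of a deletion.

The results concern the minimizer for one batch assignment. They do not cover reshuffling at every epoch, overparameterized models, or parameter symmetries that have not been removed. The constant $K$ can be large at low temperature, and the forging theorems assert existence without giving an efficient algorithm.

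## 7. Impact Statement

Reproducing a contrastive model from a declared dataset does not certify that it was trained on that dataset. The privacy guarantee is conditional on the data and on secrecy of the order, so it should not replace a worst-case private mechanism in deployment.

## A. Algorithm

**Algorithm 1 (Removal by influence).**

1. **Input:** the data $D$, the unrounded minimizer $\theta=\hat\theta(D)$, and disjoint nonempty groups $D_1^*,\dots,D_J^*$. Set $D_0=D$.
2. For $j=1,\dots,J$:
   - Let $\widehat H_j(\theta)$ be the average Hessian of $\lceil\sqrt n\rceil$ independent uniform batches from $D_{j-1}$.
   - For each $z\in D_j^*$, independently draw a uniform set $A_z$ of $B-1$ other members of $D_{j-1}$.
   - Set $D_j=D_{j-1}\setminus D_j^*$ and replace $\theta$ by

$$
T_j(\theta)=\theta+\frac B{|D_{j-1}|}\widehat H_j(\theta)^{-1}\sum_{z\in D_j^*}g(\theta;z,A_z).
$$

3. **Return** $Q\theta$. If a Hessian is singular or an iterate leaves $\Theta$, return an arbitrary value.

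## B. A Local Limit Theorem for Batch Assignments

We use the bounded differences inequality (McDiarmid, 1989) in two forms. Consider a function of $k$ independent variables, or of a uniform order of $k$ items. Suppose it changes by at most $\Delta$ when one variable is changed, or when two items are exchanged. Then it deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2k\Delta^2)}$. For the Efron–Stein inequality and Dudley's entropy bound, see Boucheron et al. (2013). We write $\varphi_\Gamma$ for the density of $\mathcal N(0,\Gamma)$.

### B.1. Switches

Call batches $2k-1$ and $2k$ the $k$-th *block*, and write them as $(z,A)$ and $(z',A')$. Its *switch* exchanges $z$ and $z'$. Define

$$
h_k=\tfrac12\big[\ell(\cdot\,;z,A)+\ell(\cdot\,;z',A')-\ell(\cdot\,;z',A)-\ell(\cdot\,;z,A')\big].
$$

Take independent uniform signs $\xi_k$, and switch block $k$ when $\xi_k=-1$. A uniform order remains uniform. The objective becomes

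$$
F_\xi=R+\sum_k\xi_kh_k,\qquad R=\mathbb E_\xi F_\xi .
$$

**Proof of Proposition 4.1.** Let $w$ be the derivative of the unregularized batch loss in direction $t$. Write its orthogonal Hoeffding decomposition as $w=\mathbb Ew+\sum_{\emptyset\ne I\subseteq[B]}w_I$. Then

$$
t^\top\Sigma(\theta)t=\sum_{|I|\ge2}\mathbb Ew_I^2 .\tag{2}
$$

If this vanishes, then $w=\sum_jf(z_j)$ almost surely, where $f(z)=\mathbb Ew(z,Z_2,\dots,Z_B)-\frac{B-1}B\mathbb Ew$. Both sides are continuous, so equality holds throughout $(\operatorname{supp}P)^B$. On a batch of duplicates $w=0$. Hence $f=0$ on the support, and so $w=0$. The converse is immediate. ∎

The next lemma shows that switch gradients do not concentrate near any lattice.

**Lemma B.1.** *Let $h$ come from a block of independent pairs with law $P$. Under (a), (b) and $\Sigma(\theta)\succeq I/K$,*

$$
\mathbb E\sin^2\langle t,\nabla h(\theta)\rangle\ge c\min(1,|t|^2)\qquad\text{for all }t.
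$$

*Proof.* Put $f=\langle t,\nabla h\rangle$. In the four terms of $f$, the components $w_I$ with $1\notin I$ or $I=\{1\}$ cancel, and those remaining are mutually orthogonal. By symmetry and (2),

$$
\operatorname{Var}f=\sum_{I\ni1,\,|I|\ge2}\mathbb Ew_I^2\ge\frac2B\,t^\top\Sigma(\theta)t\ge c|t|^2 .
$$

Let $d(s)$ be the distance from $s$ to $\pi\mathbb Z$. Let $\chi$ equal $j\pi$ within distance $\pi/4$ of each $j\pi$, and have slope $2$ in between. Then $|s-\chi(s)|\le d(s)\le\frac\pi2|\sin s|$.

In each of the $2B$ pairs, $\chi(f)$ has local Lipschitz constant at most $2K|t|\,\mathbf 1\{d(f)\ge\pi/4\}$. Efron–Stein and (b) give

$$
\operatorname{Var}\chi(f)\le C|t|^2\,\mathbb P(d(f)\ge\pi/4).
$$

Therefore $\operatorname{Var}f\le2\operatorname{Var}\chi(f)+2\mathbb Ed(f)^2\le C(1+|t|^2)\,\mathbb E\sin^2f$. ∎

### B.2. Good Systems

We choose small constants in this order: $c_0$, then $c_1,c_2,c_3$, then $\eta$, then $a$, and last the constant $c$ of the theorems. All are at least $K^{-O(1)}$. Put $\sigma=e^{-an}$, and assume $n\ge C$.

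A *system* consists of functions $R,h_1,\dots,h_N$ with $N\le n$. Their derivatives of orders one to three are bounded by $2Kn$ for $R$ and by $2K$ for each $h_k$. It is *good* if

$$
\sum_k\sin^2\langle t,\nabla h_k(\theta)\rangle\ge c_0n\quad\text{for }\theta\in\Theta,\ \ \tfrac1{2K}\le|t|\le\sigma^{-2},\tag{G1}
$$

$$
\nabla^2R\succeq c_0nI\ \text{ on }\Theta,\qquad|\nabla R(\theta_*)|\le\eta n.\tag{G2}
$$

**Lemma B.2.** *With probability at least $1-e^{-cn}$ over $D$, the following holds for every $D'$ within distance $cn$. All but a fraction $e^{-cn}$ of its orders give a good system, even with $2c_0$ and $\eta/2$ in place of $c_0$ and $\eta$.*

*Proof.* Let $f$ be a function of $2B$ pairs with $|f|\le1$. Three comparisons link its population mean to its average over blocks:

- By bounded differences, $|U_Df-\mathbb Ef|\le s$ except with probability $2e^{-s^2n/C}$.
- Deterministically, $|U_{D'}f-U_Df|\le C\operatorname{dist}(D,D')/n$.
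- By bounded differences for orders, the average of $f$ over the blocks of $D'$ is within $s$ of $U_{D'}f$, except with probability $2e^{-s^2n/C}$.

For (G1), take $f=\sin^2\langle t,\nabla h(\theta)\rangle$. Lemma B.1 bounds its mean below, independently of $a$, and there are at least $n/(4B)$ blocks. Let $s$ be one eighth of that lower bound. The function is $C\sigma^{-2}$-Lipschitz in $(t,\theta)$, so a net of size $(C\sigma^{-4})^{2p}$ approximates it within $s$. A union bound succeeds when $a$ is small.

For (G2), apply the comparisons to the entries of the gradient and Hessian of a block's sign-averaged loss, suitably scaled. That loss has mean $2L$, and a net of size $C^p$ suffices. At most one batch lies outside the blocks. ∎

The slack allows us to fix the sign of one block and absorb it into $R$. It also allows us to add to $R$, or subtract from it, the losses of $cn$ batches.

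### B.3. The Gradient

Fix $\theta$ at which (G1) holds. Write $g_k=\nabla h_k(\theta)$. Let $q=q_\theta$ be the density of $\sum_k\xi_kg_k+\sigma G$, where $G$ is an independent standard Gaussian vector, and let $\Gamma=\sum_kg_kg_k^\top+\sigma^2I$. The vector $G$ appears only in the analysis.

**Lemma B.3.** *We have*

$$
\|q-\varphi_\Gamma\|_\infty\le Cn^{-1/2}\varphi_\Gamma(0),\tag{3}
$$

*and in particular $q\le1$. For $|x|\le c_1n$ and $|y|\le8K$,*

$$
q(x)\ge n^{-p}e^{-C|x|^2/n},\qquad\Big|\log\frac{q(x+y)}{q(x)}\Big|\le C\Big(\frac{|x|}n+\frac1{\sqrt n}\Big).\tag{4}
$$

*The constants displayed here do not depend on $a$ or $\eta$.*

*Proof.* Taking $|t|=1/(2K)$ in (G1) gives $\sum_kg_kg_k^\top\succeq4K^2c_0nI$. Since $\sin^2s\ge s^2/2$ for $|s|\le1$,

$$
\sum_k\sin^2\langle t,g_k\rangle\ge c_0n\min(1,|t|^2)\qquad(|t|\le\sigma^{-2}).\tag{5}
$$

**Step 1: tilting.** For $|\tau|\le1/(2K)$, let $q_\tau(x)=e^{\langle\tau,x\rangle-\Lambda(\tau)}q(x)$, where $\Lambda$ is the log moment generating function of $q$. Under this law the signs remain independent, with means $\tanh\langle\tau,g_k\rangle$ and variances $v_k\ge0.4$. Its mean is $\nabla\Lambda(\tau)$. Its covariance $\Gamma_\tau=\nabla^2\Lambda(\tau)$ lies between $0.4c_0nI$ and $CnI$. Its centered characteristic function satisfies

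$$
|\phi_\tau(t)|^2=e^{-\sigma^2|t|^2}\prod_k\big(1-v_k\sin^2\langle t,g_k\rangle\big).\tag{6}
$$

**Step 2: inversion.** For $|t|\le c$, Taylor's theorem gives $|\log\phi_\tau(t)+t^\top\Gamma_\tau t/2|\le Cn|t|^3$. After decreasing $c$,

$$
\big|\phi_\tau(t)-e^{-t^\top\Gamma_\tau t/2}\big|\le Cn|t|^3\exp\Big(-\tfrac12\big(1-\tfrac1{2p}\big)t^\top\Gamma_\tau t\Big).
$$

Since $(1-\frac1{2p})^{-p/2}\le2$, this range contributes at most $Cn^{-1/2}\varphi_{\Gamma_\tau}(0)$ to the Fourier inversion error.

By (5) and (6), the integral of $|\phi_\tau|$ over $c\le|t|\le\sigma^{-2}$ is at most $e^{-c'n}(2\pi/\sigma^2)^{p/2}$, where $c'$ does not depend on $a$. Over $|t|>\sigma^{-2}$ it is at most $e^{-\sigma^{-2}/4}(4\pi/\sigma^2)^{p/2}$. Both are exponentially small when $a\le c'/(2p)$. So is the integral of $e^{-t^\top\Gamma_\tau t/2}$ over $|t|\ge c$. As $\varphi_{\Gamma_\tau}(0)\ge2n^{-p}$, we obtain

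$$
\sup_y\big|q_\tau(\nabla\Lambda(\tau)+y)-\varphi_{\Gamma_\tau}(y)\big|\le Cn^{-1/2}\varphi_{\Gamma_\tau}(0).\tag{7}
$$

Taking $\tau=0$ proves (3).

**Step 3: matching the mean.** Let $c_1=c_0/(6K)$. By strong convexity, the minimizer of $\Lambda(\tau)-\langle\tau,x\rangle$ on $|\tau|\le1/(2K)$ has $|\tau|\le|x|/(0.4c_0n)$. It is therefore interior, and $\nabla\Lambda(\tau)=x$.

Now (7) gives $q_\tau(x)\ge n^{-p}$ and $|\log(q_\tau(x+y)/q_\tau(x))|\le Cn^{-1/2}$. Undoing the tilt and using $\Lambda\ge0$ proves (4). ∎

### B.4. The Minimizer

Fix a good system and define

$$
Y=\sup_\Theta\Big(\Big|\sum_k\xi_k\nabla h_k\Big|+\Big\|\sum_k\xi_k\nabla^2h_k\Big\|\Big).
$$

Each summand is bounded and Lipschitz in $\theta$, so Dudley's bound, applied entrywise, gives $\mathbb EY\le C\sqrt n$. Bounded differences then gives

$$
\mathbb P(Y>C\sqrt{ns})\le e^{-s}\qquad(s\ge1).\tag{8}
$$

Let $c_2=c_0/(8K)$, and call $\xi$ *regular* if $Y\le c_2n$. By (8), irregular signs have probability at most $e^{-c_3n}$, where we take $c_3\le1/2$. We require $\eta\le c_2$ and $a\le c_3/(4p)$. For regular signs, (G2) gives

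$$
\nabla^2F_\xi\succeq\tfrac12c_0nI,\qquad\Big|\log\frac{\det\nabla^2F_\xi}{\det\nabla^2R}\Big|\le\frac{2pY}{c_0n}\le1 .\tag{9}
$$

Let $\hat\theta$ minimize $F_\xi$ on $\Theta$, and let $\theta_\sigma$ minimize $F_\xi(\theta)+\sigma\langle G,\theta\rangle$. If $\xi$ is regular and $|G|\le\sqrt n$, both objectives have gradient at most $2c_2n+1$ at $\theta_*$. By (9), both minimizers are then interior, and

$$
|\theta_\sigma-\hat\theta|\le\sigma.\tag{10}
$$

This event fails with probability at most $e^{-cn}$.

For finite measures and $1\le s\le cn$, write $\mu\approx_s\mu'$ if $\mu(E)\le e^{C\sqrt{s/n}}\mu'(E)+Ce^{-s}$ for all Borel $E$, and likewise with the measures exchanged. For small $c$, this relation can be chained a bounded number of times by increasing $C$.

**Lemma B.4.** *On $\Theta$, let $f_R(\theta)=\det\nabla^2R(\theta)\cdot q_\theta(-\nabla R(\theta))$. Then $\operatorname{Law}(\theta_\sigma)\approx_sf_R\,d\theta$. If $\sqrt\sigma\le\rho\le1$, then $\mathbb P(Q\theta_\sigma\ne Q\hat\theta)\le e^{-cn}$.*

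*Proof.* We may take $E$ in the interior of $\Theta$. Put

$$
J_\xi(E)=\int_E\varphi_{\sigma^2I}(\nabla F_\xi)\det\nabla^2R\,d\theta,\qquad\text{so that}\qquad\mathbb E_\xi J_\xi(E)=\int_Ef_R .
$$

For regular $\xi$, the map $\nabla F_\xi$ is injective, and $\theta_\sigma\in E$ exactly when $-\sigma G\in\nabla F_\xi(E)$. A change of variables and (9) show that $J_\xi(E)$ is within a factor $e^{2pY/(c_0n)}$ of $\mathbb P(\theta_\sigma\in E\mid\xi)$. We split the signs into three classes:

- If $Y\le C\sqrt{ns}$, this factor is at most $e^{C\sqrt{s/n}}$.
- The other regular signs have probability at most $e^{-s}$, and satisfy $J_\xi\le e$.
- Irregular signs satisfy $J_\xi\le\sigma^{-p}(Cn)^p$, so they contribute at most $e^{-c_3n/2}$.

This proves the first claim.

Under (10), the roundings can differ only if $\theta_\sigma$ is within $\sigma$ of a cell boundary. Such points occupy volume at most $C^p\sigma/\rho$ in $\Theta$, and $f_R\le(Cn)^p$. Their $f_R$-mass is at most $e^{-an/4}$. Apply the first claim with $s=cn$. ∎

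## C. Proofs for Chosen Batches

**Proof of Theorem 4.5.** Put the prescribed batches first. Apply Lemma B.2 to the remaining pairs and add the prescribed losses to $R$. This gives a good system. For $|\theta^\dagger-\theta_*|\le c$, the vector $x=-\nabla R(\theta^\dagger)$ has norm at most $2\eta n$. Choose $\eta$ so small that (4) gives

$$
q_{\theta^\dagger}(x)\ge n^{-p}e^{-c_3n/2}.
$$

Suppose no regular $\xi$ satisfies $|\nabla F_\xi(\theta^\dagger)|\le\sigma\sqrt n$. Then

$$
q_{\theta^\dagger}(x)=\mathbb E_\xi\varphi_{\sigma^2I}(\nabla F_\xi(\theta^\dagger))\le\sigma^{-p}\big(e^{-c_3n}+e^{-n/2}\big)\le2e^{-3c_3n/4},
$$

a contradiction. So such a $\xi$ exists, and by (9) its minimizer is within $\sigma$ of $\theta^\dagger$. ∎

**Proof of Theorem 4.3.** In this proof, constants may depend on everything except $n$. Write $\|F\|_*=\sup_\Theta(|\nabla F|+\|\nabla^2F\|)$, and let $\nu$ witness attainability. By compactness, there are $\kappa>0$ and a ball $\Theta'$ around $\theta^\dagger$ with the following property. Whenever $\|F-L_\nu\|_*\le\kappa$, all minimizers of $F$ lie in $\Theta'$, and $F$ is $\kappa$-strongly convex there.

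**Step 1: a batch law that the sample can supply.** Partition $\mathcal Z$ into finitely many cells of small diameter and positive $P_0$-mass, using a maximal separated set. Redraw each pair of a $\nu$-batch from $P_0$ conditioned on its cell. The resulting law $\nu'$ has bounded density with respect to $P_0^B$.

Let $\mu'$ and $\Omega'$ be the mean and covariance of $g(\theta^\dagger;\cdot)$ under $\nu'$. As the diameter tends to zero, $\|L_{\nu'}-L_\nu\|_*\to0$, $\mu'\to0$, and $\Omega'$ tends to a nonsingular matrix.

Put $L_0=L_{P_0^B}$. For $\beta>0$, let $\nu''$ have the following density with respect to $\nu'$:

$$
1-\big\langle\Omega'^{-1}\big(\mu'+\beta\nabla L_0(\theta^\dagger)\big),\;g(\theta^\dagger;b)-\mu'\big\rangle .
$$

Fix the diameter and $\beta$ small enough. Then $\nu''$ is a probability law with bounded density with respect to $P_0^B$, and

$$
\nabla L_{\nu''}(\theta^\dagger)=-\beta\nabla L_0(\theta^\dagger),\qquad\|L_{\nu''}-L_\nu\|_*+2K\beta\le\kappa/2 .\tag{11}
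$$

**Step 2: three kinds of batches.** Generate $D$ together with its mixture labels. With probability tending to one, it contains at least $\alpha n/2$ independent draws from $P_0$. For a small fixed $\epsilon>0$, these suffice for two disjoint collections:

- $M_1=\lfloor\epsilon n\rfloor$ independent batches with law $\nu''$, obtained by rejection sampling;
- $N=\lfloor\beta M_1/2\rfloor$ blocks of independent $P_0$-pairs.

For all other pairs, partition $\mathcal Z$ into $o(n)$ cells whose diameters tend to zero, and form batches within cells. Only $o(n)$ pairs are left over, and we arrange them arbitrarily. The derivatives of $\ell$ vanish on duplicates and are uniformly continuous. So the total loss of this third collection has $\|\cdot\|_*=o(n)$.

**Step 3: correction by switches.** Use switches in the $N$ blocks only. By the uniform law of large numbers and (11), with probability tending to one,

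$$
\|F_\xi/M_1-L_\nu\|_*\le\kappa\ \text{ for all }\xi,\qquad\nabla R(\theta^\dagger)=o(n).
$$

The gradients $g(\theta^\dagger;b)$ span $\mathbb R^p$, because their covariance under $\nu$ is nonsingular. Proposition 4.1, applied to $P_0$, gives $\Sigma(\theta^\dagger)\succ0$. Lemma B.1 and the net argument of Lemma B.2 then give (G1) at $\theta^\dagger$, with probability tending to one, for some $c_0>0$ and all small $a$.

By (4), $q_{\theta^\dagger}(-\nabla R(\theta^\dagger))\ge e^{-o(n)}$. For $a\le1/(4p)$, this exceeds $\sigma^{-p}e^{-n/2}$. Hence some $\xi$ has $|\nabla F_\xi(\theta^\dagger)|\le\sigma\sqrt n$. Its global minimizer is unique and lies within $\sigma\sqrt n/(\kappa M_1)$ of $\theta^\dagger$. ∎

**Proof of Proposition 4.4.** Let $\lambda=0$ and fix $W$. We first show that zero is interior to the convex hull of the batch gradients. Otherwise some $T\ne0$ satisfies $\langle T,g(W;b)\rangle\ge0$ for all $b$.

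Take a full singular value decomposition of $W$, with orthonormal bases $(u_i)$ and $(v_i)$. Given $j,k$, choose $i\notin\{j,k\}$, which is possible since $d\ge3$. Form a batch from $B-1$ copies of $(u_i,v_i)$ and the pair

$$
(u_i\cos\epsilon\pm u_j\sin\epsilon,\;v_i\cos\epsilon+v_k\sin\epsilon).
$$

All its similarities equal $u_i^\top Wv_i+O(\epsilon^2)$, so all softmax weights are $1/B+O(\epsilon^2)$. The derivatives $t_{rs}$ of the similarities in direction $T$ differ from one another by $O(\epsilon)$. Hence

$$
\langle T,g\rangle=-2\sum_rt_{rr}+\frac2B\sum_{r,s}t_{rs}+O(\epsilon^3)=\mp\frac{2(B-1)}B\,\epsilon^2\,u_j^\top Tv_k+O(\epsilon^3).
$$

Both signs are allowed, so $u_j^\top Tv_k=0$ for all $j,k$. This contradicts $T\ne0$.

Let $\nu_0$ be the uniform law on batches. By the interior property, a small multiple of $\nu_0$ can be completed to a probability law $\nu$ with mean gradient zero. Its gradient covariance is nonsingular, because it has full support and the gradients span.

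The loss is convex in $W$. Its second derivative in direction $T$ is a sum of softmax variances. If its $\nu_0$-mean vanishes, then $u^\top T(v-v')=0$ for all unit vectors $u,v,v'$, so $T=0$. Thus $W$ is attainable.

For the last assertion, take the unit ball around the population minimizer. Condition (a) follows from compactness, and (c) from $\lambda>0$. Condition (b) holds on a product of spheres and survives bounded changes of density. Condition (d) follows from the spanning property, Proposition 4.1 and continuity. ∎

## D. Proofs for Random Batches

**Proof of Theorem 4.6.** We prove the inequality in both directions, so we may assume $|D'|\le|D''|$. Couple the two uniform orders as follows. For a replacement, use the same order. For an insertion, append the new pair to the order of $D'$ and exchange it with a uniform position, possibly its own.

All but at most one block of $D'$ is common to both orders. At most seven batches in total lie outside the common blocks. Condition on the orders and on the signs of blocks that are not common. By Lemma B.2, except with probability $e^{-cn}$, we obtain two good systems

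$$
R'+\sum_k\xi_kh_k,\qquad R''+\sum_k\xi_kh_k .
$$

They have the same $h_k$, and the derivatives of $R'-R''$ are bounded by $8K$.

Let $1\le s\le cn$ and $E_0=\{\theta:|\nabla R'(\theta)|\le C\sqrt{ns}\}$. By stationarity and (8), both perturbed minimizers lie in $E_0$ except with probability $Ce^{-s}$. The log determinants of $\nabla^2R'$ and $\nabla^2R''$ differ by at most $C/n$. Together with (4), this gives

$$
|\log f_{R'}-\log f_{R''}|\le C\sqrt{s/n}\qquad\text{on }E_0 .
$$

By the first claim of Lemma B.4, the laws of the perturbed minimizers are related by $\approx_s$. By its second claim, so are the laws of the rounded exact minimizers. Average over the conditioning and take $s=\log(C/\delta)$. ∎

**Proof of Theorem 4.7.** By Borel–Cantelli, the conclusion of Lemma B.2 holds for all large $n$. Its three comparisons also give $U_{D'}f\to\mathbb Ef$, uniformly in $\theta$, for each of the finitely many bounded kernels used below, all of which are Lipschitz in $\theta$. The corresponding averages over blocks or batches converge in probability over the order. The exceptional null set does not depend on $D'$. In particular, $\bar\theta=\bar\theta(D')\to\theta_*$.

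We will prove that

$$
\sqrt n(\theta_\sigma-\bar\theta)\longrightarrow\mathcal N(0,V)\quad\text{in total variation.}\tag{12}
$$

The first claim then follows from Lemma B.4.

**Step 1: weak convergence.** Fix $t$, and put $w(b)=\langle t,g(\bar\theta;b)\rangle$ and $X(\omega)=M^{-1/2}\sum_kw(b_k)$. Note that $U_{D'}w=0$.

Independently of $\omega$, draw a uniform batch index $I$ and a uniform tuple $b^*$ of $B$ distinct members of $D'$. Move $b^*$ into batch $I$ by $B$ successive exchanges, and call the result $\omega^*$. Given $I$, its law is invariant under relabeling the data, so it is uniform.

The difference $\Delta=\sqrt M(X(\omega^*)-X(\omega))$ is bounded. Since $w(b^*)$ is centered and independent of $\omega$,

$$
\mathbb E[Xe^{isX}]=\sqrt M\,\mathbb E\big[w(b^*)\big(e^{isX(\omega^*)}-e^{isX(\omega)}\big)\big]=is\,\mathbb E[\Xi e^{isX}]+O(s^2/\sqrt n),
$$

where $\Xi=\mathbb E[w(b^*)\Delta\mid\omega]$.

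Exchanging two items of $\omega$ affects $\Delta$ only if $I$ or $b^*$ meets those items or their batches. This has probability $O(1/n)$, so $\Xi$ changes by $O(1/n)$. Bounded differences gives $\mathbb E|\Xi-\mathbb E\Xi|\to0$.

Except with probability $O(1/n)$, the members $z_j^*$ of $b^*$ lie in distinct batches $(z_j^*,A_j)$, all different from $b_I=(z_1,\dots,z_B)$. In that case

$$
\Delta=w(b^*)-w(b_I)+\sum_{j=1}^B\big[w(z_j,A_j)-w(z_j^*,A_j)\big],
$$

and the pairs involved form a uniform tuple of distinct members of $D'$. Thus $\mathbb E\Xi$ converges to the corresponding expectation for independent pairs at $\theta_*$. Terms independent of $b^*$ contribute zero, which leaves

$$
\mathbb Ew^2-B\,\mathbb E\big[\mathbb E[w\mid Z_1]^2\big]=t^\top\Sigma t .
$$

The characteristic function of $X$ therefore satisfies $\phi'(s)=-s(t^\top\Sigma t)\phi(s)+o(1)$, locally uniformly in $s$. Hence $M^{-1/2}\nabla F_{D',\omega}(\bar\theta)$ converges weakly to $\mathcal N(0,\Sigma)$. Taylor's theorem gives

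$$
0=\nabla F_{D',\omega}(\bar\theta)+M(H+o_P(1))(\hat\theta-\bar\theta).
$$

With (10) and $n/M\to B$, this proves (12) in the weak sense.

**Step 2: total variation.** Condition on the order before switching, and let $\theta_R$ minimize $R$. On a set of orders with probability tending to one, the system is good and

$$
\theta_R\to\theta_*,\qquad\nabla^2R/n\to\nabla^2L/B,\qquad\Gamma(\theta)/n\to\Gamma_\infty(\theta)\succ0,
$$

uniformly, with $\Gamma_\infty$ continuous. Along any sequence of such orders, (3) gives, for each $y$,

$$
n^{-p/2}f_R(\theta_R+y/\sqrt n)\to\det(H/B)\,\varphi_{\Gamma_\infty(\theta_*)}(Hy/B)=:\varphi_{V_0}(y).
$$

Lemma B.4 with $s=\log n$ shows that $f_R\,d\theta$ is within $o(1)$ of the law of $\theta_\sigma$ in total variation. Scheffé's lemma now shows that $\sqrt n(\theta_\sigma-\theta_R)$ converges to $\mathcal N(0,V_0)$ in total variation.

After averaging over orders, the law in (12) is within $o(1)$ of a mixture of translates of $\mathcal N(0,V_0)$. Such mixtures have uniformly bounded and uniformly Lipschitz densities. Their weak convergence, from Step 1, therefore implies pointwise convergence of the densities. Scheffé's lemma proves (12).

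**Step 3: the mean.** Write $n'=|D'|$. The sum of $g(\bar\theta;b)$ over all $B$-subsets of $D'$ is zero. Only $O(m^2n^{B-2})$ of them meet $D^*$ more than once. So the sum over $B$-subsets of $D'\setminus D^*$ is

$$
-\binom{n'-1}{B-1}\sum_{z\in D^*}\psi_{D'}(z)+O(m^2n^{B-2}).
$$

Dividing by $\binom{n'-m}B$ gives

$$
U_{D'\setminus D^*}\,g(\bar\theta;\cdot)=-\frac B{n'}\sum_{z\in D^*}\psi_{D'}(z)+O(m^2/n^2).
$$

By strong convexity the minimizer moves by $O(m/n)$. Along that segment the Hessian is $H_{D'}+O(m/n)$. This proves (1), with a constant that is uniform in $D'$ and $D^*$. ∎

## E. Proofs for the Applications

**Proof of Corollary 5.1.** By Theorem 4.7, it suffices to compare two rounded Gaussians with covariance $V/n$. The remainder in (1) is $o(n^{-1/2})$, and $H_D\to H$. So the Mahalanobis distance between their means is $(1+o(1))\mu+o(1)$.

Gaussians at Mahalanobis distance $\mu$ have total variation distance $2\Phi(\mu/2)-1$, attained by a half-space. Rounding cannot increase it. Since $\rho\sqrt n\to0$, rounding changes the probability of that half-space by $o(1)$. ∎

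**Proof of Theorem 5.2.** Write $\bar\theta_j=\bar\theta(D_j)$ and $H_j(\theta)=U_{D_{j-1}}\nabla^2\ell(\theta;\cdot)$. Uniformly in $j$, we have $\bar\theta_j\to\theta_*$, and eventually $H_j\succeq I/(2K)$.

By bounded differences and a net, $\widehat H_j\succeq I/(4K)$ on $\Theta$ except with probability $e^{-c\sqrt n}$. When this fails, replace $\widehat H_j$ by $H_j$. This changes the output with probability $o(1)$ and keeps the maps $T_j$ independent.

Now $T_j-\mathrm{id}$ and its derivative are $O(m_j/n)$. Hence $T=T_J\circ\dots\circ T_1$ is defined on the ball concentric with $\Theta$ of half its radius, and $\|\nabla T-I\|=o(1)$ there.

**Step 1: the center.** Let $\epsilon_j=T_j(\bar\theta_{j-1})-\bar\theta_j$. These vectors are independent. At $\bar\theta_{j-1}$, the matrix $\widehat H_j-H_j$ has exponentially small mean and second moment $O(n^{-1/2})$. Expanding the inverse to second order gives $\mathbb E\widehat H_j^{-1}=H_j^{-1}+O(n^{-1/2})$.

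The gradient sum in $T_j$ is independent of $\widehat H_j$. It has mean $\sum_{z\in D_j^*}\psi_{D_{j-1}}(z)$, norm $O(m_j)$ and variance $O(m_j)$. By (1),

$$
|\mathbb E\epsilon_j|=O\Big(\frac{m_j^2}{n^2}+\frac{m_j}{n^{3/2}}\Big),\qquad\mathbb E|\epsilon_j-\mathbb E\epsilon_j|^2=O\Big(\frac{m_j}{n^2}+\frac{m_j^2}{n^{5/2}}\Big).
$$

These bounds sum to $o(n^{-1/2})$ and $o(n^{-1})$ respectively. Kolmogorov's maximal inequality gives $\max_j|\sum_{i\le j}\epsilon_i|=o_P(n^{-1/2})$.

The accumulated error $d_j=T_j\circ\dots\circ T_1(\bar\theta_0)-\bar\theta_j$ satisfies

$$
d_j=d_{j-1}+\epsilon_j+O(m_j|d_{j-1}|/n).
$$

Summing gives $\max_j|d_j|\le o_P(n^{-1/2})+o(1)\max_j|d_j|$. Thus $T(\bar\theta_0)=\bar\theta_J+o_P(n^{-1/2})$.

**Step 2: the law.** Consider the map

$$
y\mapsto\sqrt n\big(T(\bar\theta_0+y/\sqrt n)-\bar\theta_J\big).
$$

It is independent of $\theta_\sigma$, has derivative $I+o(1)$ uniformly, and takes the value $o_P(1)$ at zero. By a change of variables and Scheffé's lemma, it changes $\mathcal N(0,V)$ by $o_P(1)$ in total variation. Together with (12), this gives

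$$
\sqrt n\big(T(\theta_\sigma)-\bar\theta_J\big)\to\mathcal N(0,V)\quad\text{in total variation.}
$$

By (10), $|T(\hat\theta)-T(\theta_\sigma)|\le2\sigma$ with probability tending to one. A Gaussian with covariance $V/n$ lies within $2\sigma$ of a cell boundary with probability $O(\sigma/\rho+\sigma\sqrt n)=o(1)$. So $QT(\hat\theta)$ is within $o(1)$ of $Q\,\mathcal N(\bar\theta_J,V/n)$ in total variation. By Theorem 4.7, the same is true of $Q\hat\theta(D\setminus D^*)$. ∎
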